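# Minimax Error of Causal Estimates When a Fraction of Units Is Confounded

Claude

*Autonomous unpublished manuscript*

## Abstract

An unobserved confounder that acts on only some units can be modelled as contamination of the data. Desai and Sharma (2019) used this model to bound the error of a robust weighting estimator of the average causal effect (ACE), leaving the sampling error unevaluated and optimality unexamined. We determine the smallest error that any estimator can guarantee when the observed covariates are discrete. The result holds up to absolute constants, jointly in the sample size, number of strata, overlap, outcome moments, confounded fraction and confidence level. It covers confounders that act evenly across strata, that choose their strata, and that choose their units after seeing the sample. Without contamination, it extends the recently established minimax rate for discrete covariates to vanishing overlap and high confidence. With contamination, it reveals an exponential gap. When there are as many strata as samples and outcomes have four moments, confounding a fraction $\eta$ costs $\eta^{3/4}$ in the first two models, whereas the error is of order $1/\log(1/\eta)$ in the third.

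## 1 Introduction

Suppose that we want the effect of a binary treatment $T$ on an outcome $Y$, and that their common causes consist of a recorded variable $W$ and an unrecorded variable $U$. Stratification and inverse propensity weighting (IPW) adjust for $W$. They give no protection against $U$, and an unrestricted $U$ makes the effect impossible to recover. One useful restriction is that $U$ interferes with only a fraction $\eta$ of the units.

Desai and Sharma [1] expressed this restriction through Huber's contamination model and applied a robust mean estimator [2] in each stratum of $W$. Their main result (Theorem 5.2 of [1]) assumes a conditional fourth moment and has a contamination term of order $\eta^{3/4}$. Its remaining terms are unevaluated differences between distributions or between sample and population quantities. The argument also needs each stratum to contain enough observations for robust estimation, and to receive no more than its share of the contamination.

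These requirements are restrictive. Twenty binary covariates already produce about a million strata, and many of them will contain no treated unit. Even without $U$, the optimal error in this regime was found only recently, and only at fixed overlap [3, 4]. Attaining it involves polynomial corrections with large coefficients of alternating sign, which appear poorly suited to contaminated data.

We find the optimal error when sparse strata, weak overlap, heavy tails and confounding are all present. The answer depends on what the confounder knows. If it acts independently on each unit, the full benefit of polynomial correction can be kept. If it can inspect the sample, part or all of that benefit is lost to every estimator, and we determine how much.

## 2 Background & Contributions

### 2.1 Defining the causal effect

Let $Q$ be the law of $(W,T,Y)\in\{1,\dots,d\}\times\{0,1\}\times\mathbb R$ in the absence of interference by $U$. Write $p_w=Q(W=w)$ and $\mu_{tw}=E_Q[Y\mid T=t,W=w]$. As in [1], treatment is ignorable under $Q$ and the target is

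$$\mathrm{ACE}(Q)=\sum_w p_w(\mu_{1w}-\mu_{0w}).$$

Let $\mathcal Q$ be the class of laws that satisfy, for both $t$ and every $w$ with $p_w>0$,

$$Q(T=t\mid W=w)\ge\rho,\qquad |\mu_{tw}|\le M,\qquad E_Q\big[|Y-\mu_{tw}|^k\mid T=t,W=w\big]\le\sigma^k .$$

The stratum probabilities and propensities are unknown. The moment assumption of [1] is the case $k=4$. That paper has no bound $M$, but our lower bounds show that the worst-case error is infinite without one. Outcome laws conditional on null events are taken to be point masses at zero.

Throughout,

$$n\ge1,\quad d\ge2,\quad 0<\rho\le\tfrac14,\quad 0<\sigma\le M,\quad k\ge2,\quad 0\le\eta\le\tfrac18,\quad 0<\delta\le\tfrac18 .$$

We put $m=n\rho$ and $\ell=\log(1/\delta)$. The symbols $\lesssim,\gtrsim,\asymp,c,C$ involve **absolute constants only**.

### 2.2 Models of confounding

The analyst receives $n$ rows, generated in one of three ways.

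- **Even.** The rows are i.i.d., $(W,T)$ follows $Q$, and $Y$ given $(T,W)=(t,w)$ has law $(1-\eta)Q(\cdot\mid t,w)+\eta G_{tw}$ for arbitrary laws $G_{tw}$. This is the mixture written down in [1].
- **Oblivious.** The rows are i.i.d. from any law within total variation distance $\eta$ of $Q$. The confounder may concentrate on some strata, and may alter treatments and covariates as well as outcomes.
- **Adaptive.** The rows are first drawn i.i.d. from $Q$. A possibly randomized adversary, who knows $Q$ and sees the rows, then replaces at most $\eta n$ of them. This includes the adversary described informally in [1], who looks at $W,T$ and modifies $Y$.

**Definition 2.1 (Minimax error).** For each model, $\mathcal R$ is the infimum of those $r$ for which some estimator is within $r$ of $\mathrm{ACE}(Q)$ with probability at least $1-\delta$, for every $Q\in\mathcal Q$ and every permitted confounder. Estimators may be randomized and may use the parameters listed in Section 2.1. We denote the three values by $\mathcal R_{\rm even}$, $\mathcal R_{\rm obl}$ and $\mathcal R_{\rm ad}$.

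### 2.3 Our contributions

- We construct a weighting estimator that combines clipped IPW with a polynomial correction of bounded influence per stratum. (Section 3)
- We find the minimax error without confounding, including its dependence on overlap and confidence. (Section 4)
- We prove matching upper and lower bounds in all three models of confounding. This is our main result. (Section 5)
- We deduce an exponential separation between the amounts of oblivious and adaptive confounding that can be tolerated. (Section 6)

## 3 Causal Inference with Signed Weights

### 3.1 Defining the weighting method

We estimate $\theta=\sum_wp_w\mu_{tw}$ for each arm $t$ and subtract. Fix $t$ and abbreviate $\mu_w=\mu_{tw}$. Write $[y]_I$ for the point of an interval $I$ nearest to $y$.

Put $\nu=n/8$. Draw three independent $\mathrm{Poi}(\nu)$ sizes and use consecutive blocks of rows of those sizes as three folds. If the sizes total more than $n$, return zero. Let $K_w$ count the rows of the first fold with $W=w$. Let $Y_{w1},\dots,Y_{wN_w}$ be the outcomes in the second fold with $(W,T)=(w,t)$. The third fold serves only to position clipping intervals.

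**Definition 3.1 (Split weighting estimator).** Let $\Lambda=16/\rho$ and let $L\ge1$ be an integer. Set

$$B_w=\min(K_w,\Lambda L),\qquad A_w=\min(K_w-B_w,\Lambda N_w).$$

Given intervals $I_w$, let $\bar Y_w$ be the average of the $[Y_{wi}]_{I_w}$, with $\bar Y_w=0$ if $N_w=0$. Let $\Psi_w$ be a function of $Y_{w1},\dots,Y_{wN_w}$ and of randomness private to stratum $w$. The estimator is

$$\hat\theta=\frac1\nu\sum_w\big(A_w\bar Y_w+B_w\Psi_w\big).\tag{1}$$

The first part of (1) is IPW with weights $A_w/N_w\le\Lambda$. The second part handles the first $\Lambda L$ units of each stratum's count. It is responsible for small strata, in which arm $t$ may be unobserved. We specify $I_w$ and $\Psi_w$ for each model in Appendices B and C.

### 3.2 Compensating for empty strata

The statistics $\Psi_w$ use signed weights that compensate, on average, for the event $N_w=0$. The construction adapts the Chebyshev weights of Wu and Yang [5].

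**Lemma 3.2.** For each integer $L\ge1$ there is a function $g_L$ on the nonnegative integers with $g_L(0)=0$ and $|g_L|\le e^{2L}$ such that $\phi_L(\lambda)=1-E\,g_L(\mathrm{Poi}(\lambda))$ satisfies

$$0\le\phi_L(\lambda)\le\min\{1,\,2/(L\lambda)\}\qquad(\lambda\ge0).$$

*Proof.* Let $J=2L-1$, let $\mathsf T_J$ be the Chebyshev polynomial of degree $J$, and write

$$P(x)=\frac{1-\mathsf T_J(1-x/J)}{Jx}=\sum_{j\ge0}c_jx^j .$$

Define $g_L(j)=1-j!\,c_j$, so that $\phi_L(\lambda)=e^{-\lambda}P(\lambda)$. For $1\le i\le J$,

$$\mathsf T_J^{(i)}(1)=\prod_{r=0}^{i-1}\frac{J^2-r^2}{2r+1}\le \frac{J^{2i}}{i!}.$$

Hence $c_0=1$ and $j!|c_j|\le J^j/j!\le e^J$. This gives $g_L(0)=0$ and $|g_L|\le 1+e^J\le e^{2L}$.

Since $J$ is odd, $\mathsf T_J\le1$ on $(-\infty,1]$, so $\phi_L\ge0$. For $\lambda\le2J$, the bounds $|\mathsf T_J|\le1$ and $|\mathsf T_J'|\le J^2$ on $[-1,1]$ give $P(\lambda)\le\min\{1,2/(J\lambda)\}$. For $\lambda>2J$, we have $|\mathsf T_J(1-\lambda/J)|\le(2\lambda/J)^J\le e^\lambda$, so $\phi_L(\lambda)\le2/(J\lambda)\le1$. ∎

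## 4 Minimax error for ACE without unobserved confounders

Two sources of error remain when $\eta=0$. One is ordinary sampling variation, and the other is the sparsity of the strata.

**Definition 4.1 (Sampling and sparsity terms).** For $s>0$, let

$$\mathrm{SE}=M\sqrt{\frac\ell n}+\sigma\sqrt{\frac\ell{n\rho}}+\frac{M\ell}{n\rho},\qquad\quad \mathrm{SP}(s)=\frac{Md}{n\rho\,\log(e+d/s)}.$$

Raising $L$ divides the bias from empty strata by $L$, but amplifies disturbances by $e^{O(L)}$. The argument $s$ measures the size of the disturbance, and the best balance is $L\asymp\log(e+d/s)$.

**Theorem 4.2.** If $\eta=0$, then $\mathcal R\asymp\min\{M,\ \mathrm{SE}+\mathrm{SP}(\ell)\}$.

This is a special case of Theorem 5.2 below. For fixed $\rho,\delta,M,\sigma$ it reduces to $\min\{1,\,n^{-1/2}+d/(n\log n)\}$, the rate of [3, 4].

## 5 Minimax error for ACE with unobserved confounders

A confounder that chooses where to act can spend its whole budget on the rarer arm. It can then corrupt a fraction $\eta/\rho$ of that arm, or take over that arm entirely in strata of total mass $\eta/\rho$. The next term accounts for both possibilities.

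**Definition 5.1 (Confounding term).** Let $\mathrm{CF}=\sigma(\eta/\rho)^{1-1/k}+M\eta/\rho$.

**Theorem 5.2 (Main theorem).** For all parameter values allowed in Section 2.1,

$$\begin{aligned}
\mathcal R_{\rm even}&\asymp\min\big\{M,\ \mathrm{SE}+\sigma\eta^{1-1/k}+\mathrm{SP}(\ell)\big\},\\
\mathcal R_{\rm obl}&\asymp\min\big\{M,\ \mathrm{SE}+\mathrm{CF}+\mathrm{SP}(\ell)\big\},\\
\mathcal R_{\rm ad}&\asymp\min\big\{M,\ \mathrm{SE}+\mathrm{CF}+\mathrm{SP}(\ell+\eta n)\big\}.
\end{aligned}$$

Each upper bound is attained by the zero estimator or by an explicit estimator of the form (1). The lower bounds hold even if the confounder changes only outcomes.

Appendices A–C prove the upper bounds, and Appendix D proves the lower bounds.

With $k=4$, the first line is an explicit and optimal form of the guarantee in [1]. It retains the term $\sigma\eta^{3/4}$, with no factor of $M$ or $1/\rho$. It imposes no minimum stratum size, and its failure probability does not grow with $d$. The other two lines show that the cost is larger when only the total amount of confounding is limited.

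## 6 Applying the error bounds

**When strata are well populated.** Fix all other parameters and let $n\to\infty$. The error is then of order $\sigma\eta^{1-1/k}$ under even confounding, and of order $\min\{M,\mathrm{CF}\}$ in the other two models. A sensitivity analysis that assumes only a total budget must therefore compare $\eta$ with $\rho$. Once $\eta\ge\rho$, no estimator improves on the constant zero by more than a constant factor.

**When strata are sparse.** Here the oblivious and adaptive models separate.

**Corollary 6.1.** Let $M=\sigma=1$, $k=4$, $\rho=1/4$, $\delta=1/8$, $d=n$ and $1/n\le\eta\le1/8$. Then

$$\mathcal R_{\rm even}\asymp\mathcal R_{\rm obl}\asymp\eta^{3/4}+\frac1{\log n},\qquad\quad\mathcal R_{\rm ad}\asymp\frac1{\log(1/\eta)}.$$

*Proof.* We have $\mathrm{SE}\asymp n^{-1/2}\le\eta^{1/2}$, $\mathrm{CF}\asymp\eta^{3/4}$, $\mathrm{SP}(\ell)\asymp1/\log n$ and $\mathrm{SP}(\ell+\eta n)\asymp1/\log(1/\eta)$. Substitute these in Theorem 5.2. ∎

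For a small target error $r$ and large $n$, one can thus tolerate an oblivious fraction of order $r^{4/3}$, but an adaptive fraction of only $e^{-\Theta(1/r)}$.

## 7 Related Work

The closest rate results concern uncontaminated data. Zeng, Balakrishnan, Han and Kennedy [3] bounded the root mean squared error of the plug-in estimator by a multiple of $(n\rho)^{-1/2}+d/(n\rho)$. They also proved a lower bound of order $n^{-1/2}+d/(n\log n)$, with a constant depending on $\rho$. Tan and Syrgkanis [4] report a matching polynomial estimator for binary outcomes at fixed overlap. Both build on methods for functionals of discrete distributions [5, 6, 7]. From [3, 6] we borrow moment matching and a change of measure, and from [3] the affine relation between a stratum's mass and its treated mass. Our additions include the splitting of counts in (1), the robust correction in Appendix C, and a coupling that converts moment matching into an adaptive attack.

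Bonvini and Kennedy [8] derived sharp identification bounds in terms of the proportion of confounded units, chiefly for bounded outcomes. Harada and Fujisawa [9] proposed outlier-resistant weighting estimators. Kim [10] computed how far appended records can move a given estimator. These works address different questions from the finite-sample minimax error. For a single mean, the rate $\eta^{1-1/k}$, estimation by clipping, and two-point contamination arguments are well known [2, 11, 12, 13]. The telescoping sum in Appendix C is modelled on randomized debiasing [14].

Canonne, Hopkins, Li, Liu and Narayanan [15] separated oblivious from adaptive contamination in Gaussian mean testing. Blanc and Valiant [16] showed that the two become equivalent after a polynomial increase in sample size, which is consistent with a gap at equal sample sizes. We know of no earlier separation of this kind for causal effect estimation.

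## 8 Conclusion

We have determined the minimax error for the ACE with discrete covariates under three forms of partial confounding. A confounder's freedom to choose strata raises the error through the ratio $\eta/\rho$. Its freedom to choose sampled units also limits how well empty strata can be compensated for. Our constants are not optimized, and our estimators take the model parameters, including $\eta$, as inputs. Adaptation to unknown parameters and sharp rates for $\sigma\gg M$ are not treated here.

# Supplementary Materials

## A A general bound for the split weighting estimator

**Reductions.** It suffices to prove the upper bounds for one arm with failure probability $Ce^{-\ell}$. Indeed $\ell>2$, and multiplying $\ell$ by a constant changes each rate by at most a constant factor. The zero estimator has error at most $2M$. We may therefore assume $\ell\le m$, and also $\eta\le\rho$ in the oblivious and adaptive models.

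The folds fail to fit with probability $\Pr(\mathrm{Poi}(3n/8)>n)\le e^{-n/4}\le e^{-\ell}$. So we may analyze folds cut from an infinite i.i.d. sequence. Let $\tilde Q$ be the law of its rows. In the adaptive model these are the rows before tampering, so that $\tilde Q=Q$. Put

$$\tilde p_w=\tilde Q(W=w),\qquad\lambda_w=\nu\,\tilde Q(W=w,T=t).$$

The counts $K_w\sim\mathrm{Poi}(\nu\tilde p_w)$ and $N_w\sim\mathrm{Poi}(\lambda_w)$ are all independent. Given the counts, the outcomes are independent with laws $\tilde Q(\cdot\mid t,w)$. Call $w$ *regular* if $\lambda_w\ge\rho\nu\tilde p_w/3$, and let $\tilde p_{\rm irr}$ be the $\tilde Q$-mass of the other strata. Note that $\Lambda/\nu=128/m$.

For a parameter $s\ge\ell$, we use

$$L=\max\big\{1,\lfloor\tfrac1{28}\log(d/s)\rfloor\big\}.$$

Then

$$\frac{Md}{mL}\asymp\mathrm{SP}(s),\qquad Le^{12L}\min\{d,\sqrt{ds}\}\lesssim\frac dL.\tag{2}$$

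The second claim is immediate if $L=1$. Otherwise it follows from $\sqrt{ds}\le de^{-14L}$.

**Lemma A.1 (Clipping).** Suppose that $EY=\mu$ and $E|Y-\mu|^k\le\sigma^k$. Let the law of $\tilde Y$ be within total variation distance $\varepsilon$ of that of $Y$, and let $I=[z-b,z+b]$. Then:

1. $\operatorname{Var}[\tilde Y]_I\le\sigma^2+4b^2\varepsilon$.
2. $|E[\tilde Y]_I-\mu|\le\sigma+|z-\mu|+2b\varepsilon$.
3. If $I\supseteq[\mu-x,\mu+x]$ with $x>0$, then $|E[\tilde Y]_I-\mu|\le\sigma^k/x^{k-1}+2b\varepsilon$.

*Proof.* Clipping is 1-Lipschitz, so $E([Y]_I-[\mu]_I)^2\le\sigma^2$. Also $|[\mu]_I-\mu|\le|z-\mu|$. In case 3, $|[Y]_I-Y|\le(|Y-\mu|-x)_+\le|Y-\mu|^k/x^{k-1}$. These facts prove the claims for $\tilde Y=Y$. Changing the law alters the expectation of a bounded function by at most $\varepsilon$ times the length of its range. Apply this to $[y]_I$ and to $([y]_I-[\mu]_I)^2$. ∎

**Proposition A.2.** Let the $I_w$ be deterministic intervals of length $2b$, and put $a_w=E_{\tilde Q}\big[[Y]_{I_w}\mid t,w\big]$. Let $u\in[\ell/m,2]$ and let $F$ be a deterministic set of strata. Suppose that $\tilde Q(\cdot\mid t,w)$ and $Q(\cdot\mid t,w)$ are within total variation distance $\varepsilon_w\in[0,1]$, where $\sum_w\tilde p_w\varepsilon_w\le5u$. Suppose also that $|\Psi_w|\le Me^{12L}$ and

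$$|a_w-\mu_w|\lesssim b(u+\varepsilon_w)+M\,1\{w\in F\},\tag{3}$$

$$|E\Psi_w-\mu_w|\lesssim b(u+\varepsilon_w)+\frac M{L^2}+M\min\Big\{1,\frac1{L\lambda_w}\Big\}.\tag{4}$$

Then, with probability at least $1-Ce^{-\ell}$,

$$\Big|\hat\theta-\sum_w\tilde p_w\mu_w\Big|\lesssim\mathrm{SE}+bu+\mathrm{SP}(s)+M\tilde p_{\rm irr}+\frac M\nu\sum_{w\in F}A_w .$$

*Proof.* For fixed $f_w\in[0,1]$, the Poisson moment generating function and the inequality $e^f-1\le2f$ give

$$\frac1\nu\sum_wK_wf_w\le2\sum_w\tilde p_wf_w+\frac\ell\nu\tag{5}$$

with probability at least $1-e^{-\ell}$. We apply (5) with $f_w$ equal to $1$, to $\varepsilon_w$, to $1\{w\text{ irregular}\}$, and to $\min\{1,1/(L\lambda_w)\}$. In particular, $\nu^{-1}\sum K_w\lesssim1$ and $\nu^{-1}\sum K_w\varepsilon_w\lesssim u$.

Let $O_w=K_w-A_w-B_w=(K_w-\Lambda L-\Lambda N_w)_+$. Then

$$\begin{aligned}\nu\Big(\hat\theta-\sum\tilde p_w\mu_w\Big)={}&\sum(K_w-\nu\tilde p_w)\mu_w-\sum O_w\mu_w+\sum A_w(\bar Y_w-a_w)\\&+\sum B_w(\Psi_w-E\Psi_w)+\sum\big\{A_w(a_w-\mu_w)+B_w(E\Psi_w-\mu_w)\big\}.\end{aligned}$$

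We bound the five sums in absolute value after dividing by $\nu$. Each bound fails with probability at most $Ce^{-\ell}$.

**Part I.** Bernstein's inequality for Poisson sums bounds the first by $CM(\sqrt{\ell/\nu}+\ell/\nu)\lesssim\mathrm{SE}$.

**Part II.** We have $e^{1/\Lambda}-1\le\rho/8$. For regular $w$ it follows that

$$Ee^{O_w/\Lambda}\le1+e^{-L}Ee^{K_w/\Lambda-N_w}\le1+e^{-L}\exp\big\{\rho\nu\tilde p_w/8-(1-e^{-1})\lambda_w\big\}\le1+e^{-L}.$$

Independence and Markov's inequality give $\sum_{w\text{ regular}}O_w\le\Lambda(de^{-L}+\ell)$. For the other strata use $O_w\le K_w$ and (5). The second term is therefore $\lesssim\mathrm{SP}(s)+M\ell/m+M\tilde p_{\rm irr}$.

**Part III.** Given the counts, the third term is a sum of independent centred variables $\frac{A_w}{\nu N_w}([Y_{wi}]_{I_w}-a_w)$, each bounded by $2b\Lambda/\nu$. By Lemma A.1, their total variance is at most

$$\frac\Lambda{\nu^2}\sum_wK_w(\sigma^2+4b^2\varepsilon_w)\lesssim\frac{\sigma^2+b^2u}m .$$

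Since $\ell/m\le u$, Bernstein's inequality bounds this term by $C(\sigma\sqrt{\ell/m}+bu)$.

**Part IV.** Given the first fold, the $B_w\Psi_w$ are independent and bounded by $\Lambda LMe^{12L}$. Hoeffding's inequality and the deterministic bound show that the fourth term is $\lesssim(M/m)Le^{12L}\min\{d,\sqrt{d\ell}\}$. By (2), this is $\lesssim\mathrm{SP}(s)$.

**Part V.** Insert (3) and (4). For the summand $M/L^2$ use $B_w\le\Lambda L$, which gives $CMd/(mL)$. Keep the summand involving $F$ as it stands. For the rest use $A_w+B_w\le K_w$, inequality (5), and

$$\sum_w\tilde p_w\min\Big\{1,\frac1{L\lambda_w}\Big\}\le\frac{3d}{\rho\nu L}+\tilde p_{\rm irr}.$$

These remaining summands total at most a constant times $bu+\mathrm{SP}(s)+M\tilde p_{\rm irr}+M\ell/n$. Adding the five parts proves the proposition. ∎

## B Proof of Theorem 5.2: oblivious and adaptive upper bounds

Set

$$u=\frac\eta\rho+\frac\ell m,\qquad x=\sigma u^{-1/k},\qquad b=M+x,\qquad b'=M+\min\{x,ML^2\}.$$

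Use $I_w=[-b,b]$ and $\Psi_w=g_L(N_w)[Y_{w1}]_{[-b',b']}$, with $\Psi_w=0$ if $N_w=0$. Then $|\Psi_w|\le2ML^2e^{2L}\le Me^{12L}$. Because $\ell\le m$ and $k\ge2$,

$$bu=Mu+\sigma u^{1-1/k}\le\mathrm{SE}+\mathrm{CF}.$$

**Part I: oblivious confounding.** Let $\Delta_w$ be the $L_1$ norm of $\tilde Q-Q$ restricted to $\{W=w\}$, so that $\sum\Delta_w\le2\eta$. Put $\varepsilon_w=\min\{1,2\Delta_w/(\rho p_w)\}$, with $\varepsilon_w=1$ if $p_w=0$.

If $\varepsilon_w<1$, then $\tilde Q(W=w,T=t)\ge\rho p_w/2$ and $\tilde p_w\le3p_w/2$, so $w$ is regular. In that case the two conditional outcome laws are within total variation distance $\Delta_w/Q(W=w,T=t)\le\varepsilon_w$. If $\varepsilon_w=1$, the distance bound is trivial. Moreover,

$$\tilde p_{\rm irr}\le\sum_w\tilde p_w\varepsilon_w\le\eta+\sum_wp_w\varepsilon_w\le5\eta/\rho\le5u.$$

Lemma A.1(3) gives $|a_w-\mu_w|\le\sigma u^{1-1/k}+2b\varepsilon_w$, which is (3) with $F=\emptyset$. Let $a_w'$ be the mean of an observed outcome clipped to $[-b',b']$. The same lemma gives

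$$|a'_w-\mu_w|\le\sigma u^{1-1/k}+M/L^2+2b\varepsilon_w.$$

Now $E\Psi_w=(1-\phi_L(\lambda_w))a'_w$ and $0\le\phi_L\le1$. Hence $|E\Psi_w-\mu_w|\le|a'_w-\mu_w|+M\phi_L(\lambda_w)$, and Lemma 3.2 yields (4).

Finally, $|\sum\tilde p_w\mu_w-\theta|\le2M\eta$. For every $s\ge\ell$, Proposition A.2 therefore gives

$$|\hat\theta-\theta|\lesssim\mathrm{SE}+\mathrm{CF}+\mathrm{SP}(s)\tag{6}$$

with probability at least $1-Ce^{-\ell}$. Taking $s=\ell$ proves the oblivious upper bound.

**Part II: adaptive confounding.** Take $s=\ell+\eta n$. Inequality (6) holds for the estimator computed on the untampered rows. We bound deterministically how far tampering moves it, keeping the fold boundaries fixed.

A replacement consists of one deletion and one insertion. Changing $K_w$ by one changes $A_w\bar Y_w$ by at most $b$. Inserting an outcome changes $A_w$ by at most $\Lambda$ and $\bar Y_w$ by at most $2b/(N_w+1)$. Since $A_w\le\Lambda N_w$, their product changes by at most $3\Lambda b$. A deletion is the reverse of an insertion. Thus $\nu^{-1}\sum A_w\bar Y_w$ moves by at most $6\Lambda b\eta n/\nu\lesssim bu$.

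The number of products $B_w\Psi_w$ that change is at most $\min\{d,2\eta n\}\le2\min\{d,\sqrt{ds}\}$. Each changes by at most $2\Lambda LMe^{12L}$. By (2), $\nu^{-1}\sum B_w\Psi_w$ moves by $\lesssim\mathrm{SP}(s)$. Hence (6) also holds after tampering. ∎

## C Proof of Theorem 5.2: even upper bound

Here $\tilde p_w=p_w$ and $\lambda_w\ge\rho\nu p_w$, so every stratum is regular. Take $\varepsilon_w=\eta$ and $s=\ell$. To avoid a term $M\eta$, we clip around a separate centre in each stratum.

**Part I: centres.** The *centre* of a list of outcomes is its lower median projected onto $[-M,M]$, or zero for an empty list. Call an outcome from stratum $w$ *stray* if it is more than $4\sigma$ from $\mu_w$. An observed outcome is stray with probability at most $1/16+\eta<1/4$.

Call a list *poor* if at least half of its entries are stray. The empty list is poor. The centre of a list that is not poor is within $4\sigma$ of $\mu_w$. For a list of $r$ independent outcomes, let $V$ be the number of stray entries minus the number of other entries. Then

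$$\Pr(\text{poor})\le E\,3^{V/2}\le(\sqrt3/2)^r\le(7/8)^r.\tag{7}$$

For positive $v\in[\eta,2]$, put $b(v)=4\sigma+\sigma v^{-1/k}$ and $I(z,v)=[z-b(v),z+b(v)]$. Then $v\,b(v)\asymp\sigma v^{1-1/k}$. For fixed $z\in[-M,M]$, parts 2 and 3 of Lemma A.1 give

$$\big|E_{\tilde Q}\big[[Y]_{I(z,v)}\mid t,w\big]-\mu_w\big|\le C\sigma v^{1-1/k}+3M\,1\{|z-\mu_w|>4\sigma\}.\tag{8}$$

**Part II: the intervals.** Let $u=\eta+\ell/m$, $b=b(u)$ and $I_w=I(z_w,u)$. Here $z_w$ is the centre of the third-fold outcomes with $(W,T)=(w,t)$. Let $F$ be the set of strata for which that list is poor. Conditionally on the third fold, (8) gives (3).

The list has $\mathrm{Poi}(\lambda_w)$ length, so (7) gives $\Pr(w\in F)\le e^{-\lambda_w/8}$. Since $A_w\le(K_w-\Lambda L)_+$,

$$E\exp\big(1\{w\in F\}A_w/\Lambda\big)\le1+e^{-\lambda_w/8}e^{-L}e^{\rho\nu p_w/8}\le1+e^{-L}.$$

By independence across strata, with probability at least $1-e^{-\ell}$,

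$$\frac M\nu\sum_{w\in F}A_w\le\frac{M\Lambda}\nu(de^{-L}+\ell)\lesssim\mathrm{SP}(\ell)+\mathrm{SE}.\tag{9}$$

**Part III: the correction.** Fix $w$ and let $u'=\eta+L^{-4}$. Assign each of $Y_{w1},\dots,Y_{wN_w}$ independently to group $i\in\{1,\dots,L\}$ with probability $1/(2i^2)$, and discard it with the remaining probability. The group sizes $N^{(i)}$ are independent $\mathrm{Poi}(\lambda_w/(2i^2))$ variables.

Let $Y^{(i)}$ be the first outcome in group $i$, and let $z^{(r)}$ be the centre of $Y^{(1)},\dots,Y^{(r)}$. With $L_i=\lceil L/i^2\rceil$, define

$$f_0=0,\qquad f_r=[Y^{(r)}]_{I(z^{(r-1)},u')},\qquad\Psi_w=\sum_{r=1}^L(f_r-f_{r-1})\prod_{i=1}^rg_{L_i}(N^{(i)}).$$

A summand involving an empty group is zero, because $g_{L_i}(0)=0$. For the analysis we may therefore regard the $Y^{(i)}$ as i.i.d. outcomes independent of all group sizes. Since $|f_r|\le6ML^2$ and $\sum_iL_i\le3L$, we have $|\Psi_w|\le12ML^3e^{6L}\le Me^{12L}$.

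Let $\varphi_i=\phi_{L_i}(\lambda_w/(2i^2))$. Lemma 3.2 gives $0\le\varphi_i\le\min\{1,4i^4/(L\lambda_w)\}$. Put $\chi_r=\prod_{i\le r}(1-\varphi_i)$, with $\chi_0=1$. Summation by parts gives

$$E\Psi_w=\sum_{r=0}^L\omega_rEf_r,\qquad\omega_r=\chi_r\varphi_{r+1}\ \ (r<L),\qquad\omega_L=\chi_L .$$

The $\omega_r$ are nonnegative and sum to one, so the signed weights do not amplify the contamination bias. By (7) and (8), for $1\le r\le L$,

$$|Ef_r-\mu_w|\lesssim\sigma\eta^{1-1/k}+ML^{-2}+M(7/8)^r .$$

This also holds for $r=0$, because $|\mu_w|\le M$. The sum $\sum_r\omega_r(7/8)^r$ is at most one. It is also at most

$$(7/8)^L+\frac4{L\lambda_w}\sum_{r\ge0}(r+1)^4(7/8)^r\lesssim\frac1{L^2}+\frac1{L\lambda_w}.$$

As $\sigma\eta^{1-1/k}\le bu$, this proves (4).

Apply Proposition A.2 conditionally on the third fold, and then use (9). Since $bu\lesssim\sigma\eta^{1-1/k}+\sigma\sqrt{\ell/m}$, the even upper bound follows. ∎

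## D Proof of Theorem 5.2: lower bounds

**Lemma D.1 (Coupling).** Let $Q_+,Q_-$ be possibly random members of $\mathcal Q$, and let $X_+,X_-$ be datasets on the same probability space. Suppose that, for each sign, the law of $X_\pm$ given $Q_\pm$ is one that the model permits for $Q_\pm$. If

$$\Pr\big(X_+=X_-,\ \mathrm{ACE}(Q_+)-\mathrm{ACE}(Q_-)\ge2r\big)>2\delta,$$

then $\mathcal R\ge r$. In the adaptive model, if $X_\pm$ are uncontaminated samples, the event $X_+=X_-$ may be replaced by the event that they differ only in the outcomes of at most $\eta n$ rows.

*Proof.* Run an estimator on both datasets with the same internal randomness. On the stated event, at least one of its errors is at least $r$. So for one sign an error of at least $r$ has probability greater than $\delta$.

For the last claim, let the adversary draw $X_-$ from its conditional law given $(Q_+,X_+)$. It substitutes $X_-$ for $X_+$ when they differ only in at most $\eta n$ outcomes, and otherwise does nothing. Now apply the first claim. ∎

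All three models permit uncontaminated samples. In every construction below, the control outcomes are zero.

### Part I: sampling and confounding terms

Set the propensity to $\rho$. For $h\in(0,1]$, consider the following pairs $Q_\pm\in\mathcal Q$.

- **(a)** Two strata have treated outcomes $M$ and $-M$. The first has mass $(1\pm h)/2$. The ACE gap is $2Mh$ and the Hellinger affinity is $\sqrt{1-h^2}$.
- **(b)** There is one stratum. Its treated outcome is $\sigma/2$ with probability $(1\pm h)/2$, and otherwise $-\sigma/2$. The gap is $\sigma h$ and the affinity is at least $1-\rho h^2$.
- **(c)** A stratum of mass $h$ has treated outcome $\pm M$, and all other outcomes are zero. The gap is $2Mh$ and the affinity is $1-\rho h$.
- **(d)** There is one stratum. Under $Q_-$ the treated outcome is zero. Under $Q_+$ it is $\sigma h^{-1/k}/2$ with probability $h$, and otherwise zero. The gap is $\sigma h^{1-1/k}/2$. The moment condition holds because $\|Y-EY\|_k\le2\|Y\|_k$.

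By Le Cam's inequality, $n$-samples from two laws with affinity $a$ can be coupled to agree with probability at least $a^{2n}/2$. If $a^{2n}\ge e^{-\ell/4}$, this probability exceeds $2\delta$. Using $1-y\ge e^{-2y}$ on $[0,1/2]$, the condition holds for

- $h^2=\min\{1/2,\ell/(8n)\}$ in (a),
- $h^2=\min\{1,\ell/(16m)\}$ in (b), and
- $h=\min\{1,\ell/(16m)\}$ in (c).

Together these give $\mathcal R\gtrsim\min\{M,\mathrm{SE}\}$ in every model. When $\ell\ge m$, pair (c) alone gives $\mathcal R\gtrsim M$.

Now let $\eta>0$. In (d) with $h=\eta$, the law $Q_+$ is an even contamination of $Q_-$. Hence $\mathcal R_{\rm even}\gtrsim\sigma\eta^{1-1/k}$.

Next take $h=\min\{1,\eta/(2\rho)\}$ in (c) and (d). A row from $Q_+$ and a row from $Q_-$ can be coupled to have the same $(W,T)$, and different outcomes with probability $\rho h\le\eta/2$. So $Q_+$ is an oblivious contamination of $Q_-$. By Markov's inequality, $n$ such pairs differ in at most $\eta n$ outcomes with probability at least $1/2>2\delta$. Lemma D.1 gives

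$$\mathcal R_{\rm obl},\ \mathcal R_{\rm ad}\gtrsim\min\{M,\mathrm{CF}\}.$$

When $\eta\ge\rho$, pair (c) again suffices by itself.

### Part II: a prior with vanishing signed moments

**Lemma D.2.** For each integer $D\ge1$ there is a random pair $(Z,S)\in[1,16D^2]\times\{-1,1\}$ with

$$EZ\le2,\qquad ES\ge\tfrac18,\qquad E[SZ^j]=0\quad(1\le j\le D+1).$$

*Proof.* Suppose that a polynomial $P$ of degree at most $D$ satisfies $|P(z)-1/z|<1/8$ on $[1,16D^2]$. Then $P(1)-P(2)>1/4$. But Markov's inequality for polynomials gives $|P'|\le\frac{2D^2}{16D^2-1}\cdot\frac98\le\frac3{20}$ on that interval, a contradiction.

By the Hahn–Banach and Riesz theorems, there is therefore a signed measure $\kappa=\kappa^+-\kappa^-$ on the interval, of total variation norm one, that annihilates these polynomials and has $\int z^{-1}d\kappa\ge1/8$.

Give $(dz,\pm1)$ the mass $z^{-1}\kappa^\pm(dz)$. These masses total at most one. Divide the remainder equally between $(1,1)$ and $(1,-1)$. Then $EZ\le2$, and $E[SZ^j]=\int z^{j-1}d\kappa$ for every $j\ge0$. ∎

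### Part III: the sparsity term

Let $s=\ell+\eta n$. We prove that

$$\mathcal R_{\rm ad}\gtrsim\min\{M,\mathrm{SP}(s)\}.\tag{10}$$

The case $\eta=0$ of (10) concerns uncontaminated samples, so it also supplies the term $\mathrm{SP}(\ell)$ in the other two models.

Let $C_1$ be a large absolute constant. If $d\le C_1s$, then $\mathrm{SP}(s)\le C_1M(\ell/m+\eta/\rho)$, and Part I gives (10). Part I also covers $\ell>m$. So assume $d>C_1s$ and $\ell\le m$, and set

$$D=\lceil\log_2(32d/s)\rceil\asymp\log(e+d/s),\qquad\alpha=\frac1{512D}.$$

**The laws.** Take independent copies $(Z_w,S_w)$, $w<d$, of the pair in Lemma D.2. Give stratum $w<d$ treated intensity $\alpha Z_w$ and control intensity $\alpha Z_w+\alpha/(2\rho)$. Its propensity lies between $2\rho/(1+4\rho)\ge\rho$ and $1/2$. Its total intensity is $\alpha\xi_w/(2\rho)$, where $\xi_w=1+4\rho Z_w$. Give stratum $d$ total intensity $4n$, propensity $1/2$ and zero outcomes.

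Normalize the intensities to obtain a law for $(W,T)$. Under $Q_\pm$, let the treated outcome in stratum $w<d$ be the constant $\pm MS_w$. Then $Q_\pm\in\mathcal Q$, and

$$\mathrm{ACE}(Q_\pm)=\pm M\,\frac{\sum_{w<d}S_w\xi_w}{8m/\alpha+\sum_{w<d}\xi_w}.$$

We have $E[S_w\xi_w]\ge1/8$, $E\xi_w\le3$ and $\xi_w\le17D^2$. By Hoeffding's inequality, the bounds $\sum S_w\xi_w\ge(d-1)/16$ and $\sum\xi_w\le4(d-1)$ both hold except with probability $2e^{-cd/D^4}$. Since $d\ge\ell\cdot(d/s)$ and $D$ is logarithmic in $d/s$, this probability is at most $\delta$ when $C_1$ is large. So for each sign, with probability at least $1-\delta$,

$$\pm\mathrm{ACE}(Q_\pm)\ge cM\min\Big\{1,\frac d{mD}\Big\}.\tag{11}$$

**The coupling.** A Poisson sample with these intensities can be generated in stratum $w<d$ as follows. Draw $J_w\sim\mathrm{Poi}(2\alpha Z_w)$ rows and treat each with probability $1/2$. Then add $\mathrm{Poi}(\alpha/(2\rho))$ control rows. Thus the $(W,T)$ values depend on $(Z_w,S_w)$ only through $J_w$.

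Independently for each $w<d$, draw $J_w$ from its marginal law. Then draw two pairs $(Z_w^+,S_w^+)$ and $(Z_w^-,S_w^-)$, each from the conditional law of $(Z_w,S_w)$ given $J_w$, with $S_w^+$ and $-S_w^-$ maximally coupled. This gives

$$\Pr(S_w^+\ne-S_w^-\mid J_w)=|E[S_w\mid J_w]|.$$

Build $Q_+$ from the first pairs and $Q_-$ from the second pairs. Each has the marginal law described above.

From the $J_w$, generate a single collection of $(W,T)$ values, including those of stratum $d$, and put it in uniformly random order. Attach outcomes according to $Q_+$ and according to $Q_-$. Let $X_+$ and $X_-$ be the first $n$ rows of the two lists. If there are fewer than $n$ rows, use fresh $n$-samples from $Q_\pm$ instead. This exception has probability at most $\Pr(\mathrm{Poi}(4n)<n)\le e^{-n}\le\delta$. Given its size, a randomly ordered Poisson sample is i.i.d. Hence $X_\pm$ given $Q_\pm$ has exactly the law $Q_\pm^{\otimes n}$.

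**The number of altered outcomes.** Outside the exception, the datasets differ only in outcomes, and in at most $H=\sum_{w<d}H_w$ rows, where

$$H_w=J_w\,1\{S_w^+\ne-S_w^-\}.$$

The $H_w$ are independent. Expanding the exponential in the Poisson probabilities gives

$$\gamma_j:=E[S_w1\{J_w=j\}]=\sum_{r\ge j}(-1)^{r-j}\binom rj\frac{E[S(2\alpha Z)^r]}{r!}.$$

The terms with $1\le r\le D+1$ vanish by Lemma D.2, and $2\alpha Z\le D/16$. Using $\sum_jj\binom rj=r2^{r-1}$ and $r!\ge(r/e)^r$, we obtain

$$EH_w=\sum_{j\ge1}j|\gamma_j|\le\frac D{16}\sum_{r>D}\frac{(D/8)^r}{r!}\le\frac D{16}\sum_{r>D}e^{-r}\le2^{-D}\le\frac s{32d}.$$

If $\eta n\ge\ell$, then $EH\le\eta n/16$, so $\Pr(H\le\eta n)\ge15/16$. If $\eta n<\ell$, then

$$\Pr(H=0)\ge(1-2^{-D})^d\ge e^{-s/16}\ge\delta^{1/8}.$$

Because $\delta\le1/8$, in both cases $\Pr(H\le\eta n)\ge6\delta$.

Remove the sample-size exception and the two exceptions to (11), which have total probability at most $3\delta$. With probability at least $3\delta$, the datasets differ only in at most $\eta n$ outcomes and (11) holds for both signs. Lemma D.1 now yields (10).

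In each model, the largest of the lower bounds from Parts I and III is at least a constant multiple of the rate in Theorem 5.2. Every confounder used in this appendix changes only outcomes. This completes the proof. ∎
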